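# How Good Is the Best Fixed Point of On-Policy Q-Learning with Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy Q-learning with linear features is known to have fixed points, but their quality is understood only in special cases. For state aggregation, Van Roy bounded their performance loss by a constant multiple of the error $\eta$ with which the features approximate the optimal value function. We determine what remains of this guarantee for arbitrary features. Extending a local fixed-point argument from multi-agent value factorization, we prove that some fixed point always has loss at most $C\eta$. The constant $C$ depends only on the discount factor, the number of actions, the dimension $d$, the exploration rate $\epsilon$ and a state coverage ratio $\kappa$. No action gap or Bellman completeness is assumed. We then construct tasks in which every fixed point is exponentially worse than $\eta$. For two actions, any fixed discount factor, large $\kappa$ and small $\epsilon$, the two results show that the best constant is $(1/\epsilon)^{\Theta(\kappa d)}$. In the limit of vanishing exploration, no constant exists even for six features.

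## 1 Introduction

Temporal-difference methods with linear function approximation seek a solution of a projected Bellman equation. For policy evaluation with on-policy data, the solution is unique and is nearly as accurate as the best approximation in the class [2]. In control, the data distribution depends on the function being learned. De Farias and Van Roy [3] proved that on-policy fixed points still exist, and Meyn [5] obtained such a result for Q-learning. Neither result says that any fixed point gives a good policy.

Van Roy [4] gave such a guarantee for state aggregation. As exploration vanishes, the average loss of an on-policy fixed point is at most a constant times the uniform approximation error of the optimal value function. His proof uses the fact that aggregation is nonexpansive in the maximum norm, which fails for general features. To our knowledge, the following question has remained open: *if arbitrary linear features approximate $Q^*$ well, must on-policy Q-learning have at least one good fixed point?*

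We approach it through an idea of Wang, Ren, Han, Ye and Zhang [1], who studied additive value factorization in multi-agent Q-learning. Their Bellman operator is not a contraction. They observed that, near the optimum, action gaps hold the greedy policy in place, while on-policy data make the fit accurate at the actions that the backup reads. A fixed-point theorem can then be applied to that neighborhood alone.

With general features and arbitrarily small gaps, the policy cannot be held in place. We show that it suffices to hold it approximately, and that a suitable neighborhood exists because the features can obstruct only a bounded range of scales. Our contributions are:

1. For every linear class, some on-policy fixed point has loss at most $C\eta$, where $C$ is independent of the number of states, the rewards and the action gaps (Theorem 1).
2. For every discount factor, there are tasks in which all on-policy fixed points amplify $\eta$ exponentially (Theorem 2). The guarantee for aggregation therefore does not extend to linear features.
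3. For two actions, the exponents in these bounds match jointly in dimension, coverage and exploration rate (Corollary 1).

## 2 Related Work

Most analyses of on-policy control concern existence and stability. Fixed points exist under continuous exploration rules [3, 5], and the iterates of Q-learning remain bounded under suitable softmax exploration [5, 12]. Convergence is known when the policy depends weakly enough on the value function [10, 11]. On the negative side, there may be several fixed points, and some may induce poor policies [7, 8, 9]. Mehta and Meyn [6] show that a second fixed point can exist even when the class contains $Q^*$. In that case $Q^*$ is also a fixed point, so such examples leave our question open.

Known guarantees on quality require further structure. Examples are state aggregation [4, 19], additive factorization with separate parameters at each state [1], and approximate closure under the Bellman operator [18]. Van der Laan and Kallus [13] avoid closure through a local contraction argument for soft fitted Q-iteration, with data reweighted toward a stationary distribution. Their neighborhood depends on the temperature or on a margin condition. Optimal approximation factors have been studied for off-policy evaluation [14], and geometric error amplification is known in offline learning [15]. Our lower bound differs in that the data are on-policy and the amplification comes from changes in the greedy action.

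## 3 Notations and Preliminaries

### 3.1 Markov Decision Process (MDP)

An MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$, a reward $r$ and a discount factor $\gamma\in(0,1)$. For a function $Q$ on $\mathcal S\times\mathcal A$, write

$$V_Q(s)=\max_aQ(s,a),\qquad \Delta_Q(s,a)=V_Q(s)-Q(s,a),\qquad \mathcal TQ=r+\gamma PV_Q .$$

The fixed point of $\mathcal T$ is $Q^*$. The learner uses a $d$-dimensional linear space $\mathcal Q$ of such functions. Its approximation error is

$$\eta=\min_{Q\in\mathcal Q}\|Q-Q^*\|_\infty .$$

### 3.2 On-Policy Data Collection

For a policy $\sigma$, let $\sigma^\epsilon=(1-\epsilon)\sigma+p$ be its exploratory version, where $p=\epsilon/A$. Put $q=1-\epsilon+p$, so that $\sigma^\epsilon\ge q\sigma$.

**Assumption 1 (Exploration).** The uniform policy induces an irreducible Markov chain, and $0<\epsilon\le\min\{1/2,\,1-\gamma\}$.

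Each $\sigma^\epsilon$ then has a unique stationary distribution $\rho_\sigma$, which is positive and continuous in $\sigma$. The data distribution is $\mu_\sigma(s,a)=\rho_\sigma(s)\sigma^\epsilon(a|s)$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The *coverage ratio* is

$$\kappa=\max_{s,\sigma,\sigma'}\ \rho_\sigma(s)/\rho_{\sigma'}(s).$$

## 4 On-Policy Fixed Points and Their Performance Loss

**Definition 1 (On-Policy Fixed Point).** A pair $(Q,\sigma)$ with $Q\in\mathcal Q$ is an on-policy fixed point if $\sigma$ is supported on the greedy actions of $Q$ and

$$\langle f,\ \mathcal TQ-Q\rangle_{\mu_\sigma}=0\qquad\text{for all }f\in\mathcal Q. \tag{1}$$

These are the stationary points of $\epsilon$-greedy linear Q-learning and of on-policy fitted Q-iteration. Ties may be broken at random, as in the limiting dynamics of [9]. Without this convention, fixed points need not exist [7].

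We measure a policy by

$$\mathrm{Loss}(\sigma)=\sum_{s,a}\rho_\sigma(s)\,\sigma(a|s)\,\Delta_{Q^*}(s,a).$$

This is the stationary loss used in [4], with the cost of forced exploration removed. Indeed, stationarity gives

$$(1-\gamma)\,\mathbb E_{\rho_\sigma}\big[V_{Q^*}-V^{\sigma^\epsilon}\big]=(1-\epsilon)\,\mathrm{Loss}(\sigma)+p\sum_{s,a}\rho_\sigma(s)\Delta_{Q^*}(s,a).$$

Van Roy's theorem is stated for state values. In the present setting his argument gives the following benchmark. All proofs are in the appendices.

**Proposition 1 (after [4]).** *If $\mathcal Q$ consists of the functions that are constant on the cells of a partition of $\mathcal S\times\mathcal A$, then every on-policy fixed point satisfies $\mathrm{Loss}(\sigma)\le6\eta$.*

**Why the Best Fixed Point?** For general features, spurious fixed points occur even at $\eta=0$, so we study the best one. An upper bound shows that the correct solution survives misspecification. A lower bound applies to every method that converges to a solution of (1), whatever its initialization and step sizes.

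## 5 Existence of a Good Fixed Point for Arbitrary Features

Define

$$\Gamma=2d\log(2/\epsilon)\quad\text{if }A=2,\qquad\qquad \Gamma=A^2d/\epsilon\quad\text{if }A>2 .$$

**Theorem 1.** *Under Assumption 1, every MDP and every linear class $\mathcal Q$ admit an on-policy fixed point $(Q,\sigma)$ with*

$$\max\big\{\mathrm{Loss}(\sigma),\ \|Q-Q^*\|_{\mu_\sigma}\big\}\ \le\ \frac{40}{1-\gamma}\,\exp\!\Big(\frac{32\,\kappa\,\Gamma}{(1-\gamma)^2}\Big)\,\eta .$$

*For two actions, the exponential factor equals $(2/\epsilon)^{64\kappa d/(1-\gamma)^2}$.*

The proof considers an ellipsoid of radius $t$ around the best approximation of $Q^*$. A gap much larger than the local error causes no instability, and a much smaller gap costs little. A given gap is therefore harmful only over a limited range of $\log t$. Its total harm is proportional to a leverage score, and these scores sum to at most $\Gamma$. Hence some radius is nearly unobstructed. At that radius the expected update points inward, and the ellipsoid contains a fixed point.

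**Remark on Assumptions.** The condition $\epsilon\le1-\gamma$ compensates for the mismatch between the greedy target and the exploratory data. Expected SARSA has no such mismatch. Theorem 1 holds for it for all $\epsilon\in(0,1/2]$, with $Q^*$ replaced throughout by the optimal $\epsilon$-soft action-value function (Appendix B.3).

**Relation to Prior Work.** The local fixed-point argument comes from [1]. That paper obtains an exactly optimal policy at any approximation error, but it needs separate parameters at each state and an exploration rate that is small relative to the action gap. Theorem 1 allows arbitrary parameter sharing and arbitrary gaps. We also use the stationary-norm inequality of [2] and a determinant argument familiar from linear bandits [16]. The new step is the choice of the radius and shape of the ellipsoid.

## 6 Exponential Error Amplification at Every Fixed Point

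### 6.1 A Cascade of Wrong Decisions

**Theorem 2.** *Let $\gamma\in(0,1)$, $\kappa\ge2048/\gamma^2$ and $0<\epsilon\le\min\{\kappa^{-2},1-\gamma\}$. There is $L_0=L_0(\gamma,\kappa,\epsilon)>0$ such that, for every $d\ge6$, some two-action MDP and some $d$-dimensional class $\mathcal Q$ have the following properties.*

1. *Rewards lie in $[-1,1]$, and $\mathcal Q$ contains the constant functions.*
2. *At every exploration rate in $(0,\epsilon]$, Assumption 1 holds, the coverage ratio is at most $\kappa$, and every on-policy fixed point has loss at least $L_0$.*
3. *The approximation error is positive and satisfies*

$$\frac{L_0}{\eta}\ \ge\ \frac{1-\gamma}{1200\,\kappa}\,\Big(\frac1\epsilon\Big)^{c_0\gamma^2\kappa d},\qquad c_0=5\cdot10^{-6}.$$

The MDP contains a sequence of two-state loops that are entered with geometrically increasing probabilities. A small misspecification reverses the decision in the first loop. The wrong action keeps the agent in that loop, which increases the loop's weight in the regression. The resulting pull on a shared parameter is strong enough to reverse the decision in the next loop.

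Abandoned actions are sampled only through exploration, so they offer little resistance. One parameter can carry the cascade through order $\gamma^2\kappa\log(1/\epsilon)$ loops before passing it to the next parameter.

### 6.2 The Optimal Approximation Ratio

Let $C(\gamma,\epsilon,\kappa,d)$ be the supremum of $\inf\mathrm{Loss}(\sigma)/\eta$, where the infimum is over on-policy fixed points. The supremum is over two-action instances satisfying Assumption 1 with $\eta>0$, dimension at most $d$ and coverage ratio at most $\kappa$. Taking logarithms in Theorems 1 and 2 gives the following.

**Corollary 1.** *For every $\gamma\in(0,1)$ there are positive constants $c_\gamma,C_\gamma,\kappa_\gamma$ such that, for all $\kappa\ge\kappa_\gamma$, $d\ge6$ and $0<\epsilon\le\kappa^{-2}$,*

$$(1/\epsilon)^{c_\gamma\kappa d}\ \le\ C(\gamma,\epsilon,\kappa,d)\ \le\ (1/\epsilon)^{C_\gamma\kappa d}.$$

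Proposition 1 thus fails for general features in two ways. With six features and bounded coverage, the ratio is unbounded as $\epsilon\to0$. With $\epsilon$ fixed and $d$ growing, $\eta$ tends to zero while every fixed point loses at least $L_0$. The second fact rules out any dimension-free bound that vanishes with $\eta$, linear or otherwise.

## 7 Conclusion

A good on-policy fixed point always survives small misspecification of $Q^*$, but the tolerable misspecification can be exponentially small in the number of features. We close with what these results leave open.

**Other Parameters.** Corollary 1 is tight for a fixed discount factor. We have not determined the dependence of the exponent on $1-\gamma$, or its dependence on $\epsilon$ when $A>2$. The numerical constants are not optimized.

**Reaching the Fixed Point.** Theorem 1 is an existence result. It does not assert that Q-learning converges to the good fixed point.

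## A Omitted Proofs in Section 4

In the appendices we drop the subscript $\sigma$ from $\rho$ and $\mu$ when the policy is clear.

*Proof of Proposition 1.* Let $E=Q-Q^*$ and $W=V_Q-V_{Q^*}$. The projection onto $\mathcal Q$ averages within cells. It is therefore nonexpansive in the maximum norm and moves $Q^*$ by at most $2\eta$. Hence $\|E\|_\infty\le\gamma\|E\|_\infty+2\eta$.

Taking $f=1$ in (1) and using stationarity gives $\mathbb E_\mu E=\gamma\,\mathbb E_\rho W$. For a $Q$-greedy action, $\Delta_{Q^*}(s,a)=E(s,a)-W(s)$. Thus

$$\mathrm{Loss}(\sigma)=\big(\mathbb E_{\rho\sigma}E-\mathbb E_\mu E\big)-(1-\gamma)\mathbb E_\rho W\le(2\epsilon+1-\gamma)\|E\|_\infty\le6\eta.\qquad\blacksquare$$

## B Omitted Proofs in Section 5

Fix a reference function $g\in\mathcal Q$ and a $g$-greedy action $a_s$ at each state. Put $b=\mathcal Tg-g$ and $\beta=(1-\gamma)/2$.

Given $e\in\mathcal Q$, call $(s,a)$ *exposed* if $\Delta_g(s,a)\le2|e(s,a_s)|$. Let $\xi_e(s)$ be the largest gap $\Delta_g(s,a)$ among the exposed pairs at $s$. The pair $(s,a_s)$ is always exposed and has gap zero.

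### B.1 The Expected Update Near a Reference Function

**Lemma 1.** *Let $Q=g+e$, and let $\sigma$ be greedy for $Q$.*

*(a) If $a$ is $Q$-greedy at $s$ and $(s,a)$ is not exposed, then $|e(s,a)|\ge|e(s,a_s)|$ and $\Delta_g(s,a)\le2|e(s,a)|$.*

*(b) We have*

$$\langle e,\mathcal TQ-Q\rangle_\mu\le\|e\|_\mu\big(\|b\|_\mu+\|\xi_e\|_\rho-\beta\|e\|_\mu\big).$$

*Proof.* Let $W=V_Q-V_g$. For every $Q$-greedy action $a$,

$$e(s,a_s)\ \le\ W(s)\ =\ e(s,a)-\Delta_g(s,a)\ \le\ e(s,a). \tag{2}$$

If $(s,a)$ is not exposed, then $e(s,a)\ge\Delta_g(s,a)-|e(s,a_s)|>|e(s,a_s)|$. This proves (a), and with (2) it gives $|W(s)|\le|e(s,a)|$. If $(s,a)$ is exposed, (2) gives $|W(s)|\le|e(s,a)|+\xi_e(s)$.

The last inequality therefore holds for all greedy actions. Take $L^2(\rho\sigma)$ norms and use $\sigma^\epsilon\ge q\sigma$ to obtain

$$\|W\|_\rho\le q^{-1/2}\|e\|_\mu+\|\xi_e\|_\rho .$$

We have $\mathcal TQ-Q=b+\gamma PW-e$. Jensen's inequality and stationarity give $\|PW\|_\mu\le\|W\|_\rho$. Since $q\ge1-\epsilon\ge\gamma$, we also have $\gamma q^{-1/2}\le\sqrt\gamma\le1-\beta$. Part (b) follows by Cauchy–Schwarz. ∎

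### B.2 A Family of Ellipsoids

**Lemma 2.** *There are Euclidean norms $|\cdot|_t$ on $\mathcal Q$, for $t>0$, and a nondecreasing function $G\ge0$ with*

$$\int_0^\infty G(t)\,t^{-3}\,dt\le2\Gamma,$$

*such that the following holds. If $|e|_t\le t$ and $\sigma$ is greedy for $g+e$, then*

$$\|e\|_\mu\ge|e|_t\qquad\text{and}\qquad\|\xi_e\|_\rho^2\le\kappa G(t). \tag{3}$$

*Proof.* Let $\nu(s)=\min_\sigma\rho_\sigma(s)>0$, so that $\nu\le\rho_\sigma\le\kappa\nu$ for all $\sigma$. For $U\subseteq\mathcal S$, define a norm on $\mathcal Q$ and its leverage scores by

$$N_U(e)^2=p\sum_{s,a}\nu(s)e(s,a)^2+(1-\epsilon)\sum_{s\in U}\nu(s)e(s,a_s)^2,\qquad \ell_U(s)=\max_{N_U(e)\le1}|e(s,a_s)|.$$

We use the following bound, valid for all $\Delta,\ell\ge0$:

$$\int_0^\infty\Delta^2\,\mathbb 1\{\Delta\le2t\ell\}\,t^{-3}\,dt\le2\ell^2. \tag{4}$$

*More than two actions.* Take $|\cdot|_t=N_\emptyset$ and

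$$G(t)=\sum_s\sum_{a\ne a_s}\nu(s)\,\Delta_g(s,a)^2\,\mathbb 1\{\Delta_g(s,a)\le2t\ell_\emptyset(s)\}.$$

The first inequality in (3) holds because $\mu\ge p\nu$. The second holds because $|e(s,a_s)|\le t\ell_\emptyset(s)$.

If $e_1,\dots,e_d$ is an $N_\emptyset$-orthonormal basis, then $\ell_\emptyset(s)^2=\sum_ie_i(s,a_s)^2$. Hence $p\sum_s\nu(s)\ell_\emptyset(s)^2\le d$. By (4), the integral is at most $2(A-1)d/p\le2\Gamma$.

*Two actions.* Write $\Delta(s)$ for the $g$-gap of the action other than $a_s$. We remove states one at a time, starting from $U_0=\mathcal S$.

Given $U_j\neq\emptyset$, choose $s_j\in U_j$ to minimize $\Delta(s)/(2\ell_{U_j}(s))$. The ratio is read as $0$ if $\Delta(s)=0$, and as $+\infty$ if $\Delta(s)>0=\ell_{U_j}(s)$. Call the minimum $t_j$, and put $\ell_j=\ell_{U_j}(s_j)$ and $U_{j+1}=U_j\setminus\{s_j\}$.

For $t>0$, let $U(t)=U_j$ for the first $j$ with $t_j>t$, and let $U(t)=\emptyset$ if there is no such $j$. Define

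$$|\cdot|_t=N_{U(t)},\qquad G(t)=\sum_j\nu(s_j)\,\Delta(s_j)^2\,\mathbb 1\{t_j\le t\}.$$

Suppose $|e|_t\le t$. For $s\in U(t)$ we have $\Delta(s)>2t\,\ell_{U(t)}(s)\ge2|e(s,a_s)|$. So $\xi_e(s)=0$, and by Lemma 1(a) every greedy action $a$ at $s$ satisfies $|e(s,a)|\ge|e(s,a_s)|$. Since $\mu\ge p\nu+(1-\epsilon)\nu\sigma$, the first inequality in (3) follows. Every state outside $U(t)$ is some $s_j$ with $t_j\le t$, which gives the second.

It remains to bound the integral. Let $M_U$ be the Gram matrix of $N_U$ in a fixed basis. Removing $s_j$ subtracts a rank-one matrix, so

$$\frac{\det M_{U_{j+1}}}{\det M_{U_j}}=1-(1-\epsilon)\nu(s_j)\ell_j^2\le\exp\big(-\nu(s_j)\ell_j^2/2\big).$$

Also $M_{\mathcal S}\preceq(q/p)M_\emptyset\preceq(2/\epsilon)M_\emptyset$. Multiplying over $j$ gives $\sum_j\nu(s_j)\ell_j^2\le2d\log(2/\epsilon)=\Gamma$. Now apply (4). ∎

### B.3 Omitted Proofs for Theorem 1

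If $\eta=0$, take $Q=Q^*$. Otherwise let $g$ attain $\eta$, so that $\|b\|_\infty\le2\eta$.

*Choice of radius.* Put $t_{\min}=5\eta/\beta$ and $\Lambda=8\kappa\Gamma/\beta^2$. Some $t\in[t_{\min},\,t_{\min}\exp(\Lambda)]$ satisfies $G(t)\le\beta^2t^2/(4\kappa)$. Otherwise the integral in Lemma 2 would exceed $\Lambda\beta^2/(4\kappa)=2\Gamma$.

Fix this $t$ and let $B=\{e\in\mathcal Q:|e|_t\le t\}$. For $e\in B$ and $\sigma$ greedy for $Q=g+e$, we have $\|\xi_e\|_\rho\le\beta t/2$ and $\|b\|_\mu\le2\beta t/5$. Lemma 1(b) gives

$$\langle e,\mathcal TQ-Q\rangle_\mu\le\beta\|e\|_\mu\big(0.9\,t-\|e\|_\mu\big). \tag{5}$$

*Existence.* Let $F(e,\sigma)\in\mathcal Q$ represent the linear functional

$$f\mapsto\langle f,\ \mathcal T(g+e)-(g+e)\rangle_{\mu_\sigma}$$

in the inner product of $|\cdot|_t$. The map $F$ is continuous. On the product of $B$ with the set of all policies, consider the correspondence

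$$(e,\sigma)\ \mapsto\ \{\mathrm{proj}_B(e+F(e,\sigma))\}\times\{\sigma':\sigma'\text{ is greedy for }g+e\},$$

where the projection is taken in $|\cdot|_t$. Its domain is compact and convex, its graph is closed, and its values are nonempty and convex. By Kakutani's theorem [17], it has a fixed point $(e,\sigma)$.

Suppose $|e|_t=t$. Then $F(e,\sigma)$ is a nonnegative multiple of $e$, so the left side of (5) is nonnegative. But (3) gives $\|e\|_\mu\ge t$, so the right side is negative. This contradiction shows that $e$ is interior to $B$. Hence $F(e,\sigma)=0$, and $(g+e,\sigma)$ is an on-policy fixed point.

*Quality.* The left side of (5) is now zero, so $\|e\|_\mu\le0.9t$ and $\|Q-Q^*\|_\mu\le0.9t+\eta\le4t$. For a greedy action, Lemma 1(a) gives

$$\Delta_{Q^*}(s,a)\le2\eta+\Delta_g(s,a)\le2\eta+\xi_e(s)+2|e(s,a)|.$$

Averaging and using $q\ge1/2$,

$$\mathrm{Loss}(\sigma)\le2\eta+\|\xi_e\|_\rho+2\sqrt2\,\|e\|_\mu\le4t .$$

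Finally, $4t\le(20\eta/\beta)\exp(\Lambda)$, which is the stated bound. ∎

*Expected SARSA.* Replace $V_Q(s)$ in the Bellman operator by $(1-\epsilon)V_Q(s)+p\sum_aQ(s,a)$. In Lemma 1(b), $W$ is then replaced by $W'=(1-\epsilon)W+p\sum_ae(\cdot,a)$. This satisfies

$$|W'(s)|\le\sum_a\sigma^\epsilon(a|s)\,|e(s,a)|+\xi_e(s),$$

so $\|W'\|_\rho\le\|e\|_\mu+\|\xi_e\|_\rho$. Lemma 1(b) therefore holds without the condition $\epsilon\le1-\gamma$, and the rest of the proof is unchanged.

## C Omitted Proofs in Section 6

### C.1 The Construction

Set

$$\alpha=\frac2\kappa,\qquad J=\frac{\gamma^2\kappa}{1024}\ge2,\qquad \omega=1-\frac1J,\qquad n=\Big\lfloor\frac J4\log\frac1\epsilon\Big\rfloor\ge1,\qquad N=(d-2)n,$$

$$\zeta=\frac{(1-\gamma)2^{-n}}{100\kappa},\qquad m_j=\frac{\zeta^2}{\kappa}(4\omega)^{j-N}\quad(1\le j\le N),\qquad b_0=\sqrt{2^n\kappa m_1},\qquad\lambda=2^{-n}b_0 .$$

Since $4\omega\ge2$,

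$$\sum_jm_j\le\frac{2\zeta^2}{\kappa},\qquad b_0\le\sqrt2\,\zeta\,2^{-(d-3)n/2}\le\zeta. \tag{6}$$

The exploration rate may be any number in $(0,\epsilon]$, so $p\le\epsilon/2\le\alpha$. We have $\omega^{-n}\le\exp(2n/J)\le\epsilon^{-1/2}$ and $3p/\alpha\le\epsilon\kappa\le\epsilon^{1/2}$. Hence

$$(3p/\alpha)\,\omega^{-n}\le1. \tag{7}$$

**Transitions.** The actions are $+$ and $-$. The states are a hub $z$, three states $o,s_+,s_-$, and a loop $(h_j,v_j)$ for each $j\le N$.

- Under either action, $z$ moves to each of $o,s_+,s_-$ with probability $1/8$ and to $h_j$ with probability $m_j$. Otherwise it stays at $z$.
- Under either action, $o,s_+,s_-$ move to $z$, and $h_j$ moves to $v_j$.
- At $v_j$, action $+$ leads to $z$. Action $-$ leads to $z$ with probability $\alpha$ and to $h_j$ otherwise.

**Rewards.** Define $g$ and $b$ to be zero except for

$$g(o,\cdot)=1,\qquad g(v_j,-)=-1,\qquad g(h_j,-)=-\gamma/2,\qquad b(s_\pm,\cdot)=\mp b_0 .$$

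Let $r=g-\gamma PV_g+b$. Then $|r|\le1$ and $\mathcal Tg-g=b$. The function $b$ does not depend on the action, and $Pb=0$. Therefore $Q^*=g+b$, and $Q^*$ has the same gaps as $g$.

**Features.** Write each index as $j=(i(j)-1)n+k(j)+1$, with $1\le i(j)\le d-2$ and $0\le k(j)<n$. Define $f_1,\dots,f_{d-2}$ to be zero except for

$$f_{i(j)}(v_j,+)=2^{-k(j)},\qquad f_{i(j)}(h_{j-1},+)=\frac\gamma4\,2^{-k(j)}\ \ (j\ge2),\qquad f_1(s_\pm,\cdot)=\pm\lambda .$$

Let $\mathcal Q=\mathrm{span}\{1,g,f_1,\dots,f_{d-2}\}$. These functions are linearly independent, as the values at $z$ and $o$ and the disjoint supports of the $f_i$ show. Since $g\in\mathcal Q$, we have $\eta\le b_0$.

**Stationary distribution.** The chain is irreducible under every exploratory policy. If $\pi_j=\sigma^\epsilon(+|v_j)$, flow balance gives

$$\frac{\rho(h_j)}{\rho(z)}=\frac{\rho(v_j)}{\rho(z)}=\frac{m_j}{\pi_j+\alpha(1-\pi_j)}\in\Big[m_j,\ \frac{m_j}\alpha\Big]. \tag{8}$$

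By (6), the loops have total mass at most $2\zeta^2\rho(z)$. Each of $o,s_+,s_-$ has mass $\rho(z)/8$. Hence $\rho(z)\in[1/2,1]$, and the coverage ratio is at most $2/\alpha=\kappa$.

### C.2 The Fixed-Point Equations

Fix any on-policy fixed point $(Q,\sigma)$. Let $c$ and $u$ be the coefficients of $1$ and $g$ in $Q$.

**Lemma 3.** *We have $|u-1|\le0.01$. The number $\chi=(1-\gamma)c/u$ satisfies $|\chi|\le2^{-n}/(10\kappa)\le\gamma/4$.*

*Proof.* Let $e=Q-g$. The function $\xi_e$ is at most $1$ on the loops and is zero elsewhere. By (1), Lemma 1(b) and (6),

$$\|e\|_\mu\le\frac{b_0+\sqrt2\,\zeta}{\beta}\le\frac{2^{-n}}{20\kappa}.$$

We have $e(z,\cdot)=c$ and $e(o,\cdot)=c+u-1$, with $\rho(z)\ge1/2$ and $\rho(o)\ge1/16$. Thus $|c|\le\sqrt2\|e\|_\mu$ and $|c+u-1|\le4\|e\|_\mu$. Both claims follow. ∎

We may therefore write $Q=c+ug-u\sum_i\theta_if_i$. Put $x_j=2^{-k(j)}\theta_{i(j)}$.

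At $v_j$, the unique greedy action is $+$ if $x_j<1$ and $-$ if $x_j>1$. Moreover $V_Q(v_j)=c-u\min\{x_j,1\}$. At $h_{j-1}$, the unique greedy action is $+$ if $x_j<2$ and $-$ if $x_j>2$.

Let $w(s)=\mu(s,+)/\rho(z)$. Take $f=f_i$ in (1) and divide by $-u\rho(z)$. This gives

$$\sum_{l:\ i(l)=i}(X_l+Y_l)=0, \tag{9}$$

where $X_l$ comes from $v_l$, $Y_l$ comes from $h_{l-1}$ for $l\ge2$, and $Y_1$ comes from $s_\pm$:

$$X_l=w(v_l)\,2^{-k(l)}(\chi-x_l),$$

$$Y_l=w(h_{l-1})\,\frac\gamma4\,2^{-k(l)}\Big(\gamma\min\{x_{l-1},1\}+\chi-\frac\gamma4x_l\Big)\qquad(l\ge2),$$

$$Y_1=\frac\lambda4\Big(\frac{b_0}u-\lambda\theta_1\Big).$$

Equation (8) gives three facts about the weights, however ties are broken.

- **(W1)** Always $w(v_l)\le m_l$ and $w(h_l)\le m_l/\alpha$.
- **(W2)** If $-$ is uniquely greedy at $s\in\{h_l,v_l\}$, then $w(s)\le pm_l/\alpha$.
- **(W3)** If $-$ is uniquely greedy at $v_l$ and $+$ is uniquely greedy at $h_l$, then $w(h_l)=qm_l/(p+q\alpha)\ge m_l/(4\alpha)$.

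**Lemma 4.** *Every on-policy fixed point has $x_j>1$ for all $j\le N$.*

*Proof.* Suppose not, and let $j$ be the least index with $x_j\le1$. Let $I=\{l:i(l)=i(j)\}$ and $a_l=m_l2^{-k(l)}$. For $l\in I$ we have $x_l=2^{j-l}x_j$. Writing $x^+=\max\{x,0\}$, it follows that

$$a_l=(2\omega)^{l-j}a_j,\qquad a_l\,x_l^+\le\omega^{l-j}a_j. \tag{10}$$

If $1\in I$, then $\theta_1\le2^{n-1}$, so $\lambda\theta_1\le b_0/2$. In that case

$$Y_1\ge\lambda b_0/10=\kappa m_1/10\ge4Ja_1. \tag{11}$$

We split the sum in (9), for $i=i(j)$, into three parts.

*The term $Y_j$.* Suppose $j\ge2$. Then $x_{j-1}>1$ and $x_j\le1$, so (W3) gives $w(h_{j-1})\ge m_{j-1}/(4\alpha)\ge\kappa m_j/32$. The bracket in $Y_j$ is at least $\gamma/2$. Therefore

$$Y_j\ge\frac{\gamma^2\kappa}{256}\,a_j=4Ja_j .$$

For $j=1$, the same bound is (11).

*The terms with $l<j$.* Here $x_l>1$, so (W2) gives $X_l\ge-2(p/\alpha)a_lx_l$.

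For $l\ge2$ we also have $x_{l-1}>1$. If $x_l\le2$, the bracket in $Y_l$ is positive. If $x_l>2$, the bracket is at least $-x_l$ and (W2) applies to $h_{l-1}$. In both cases $Y_l\ge-(p/\alpha)a_lx_l$. For $l=1$ this bound follows from (11).

By (10) and (7),

$$\sum_{l\in I,\ l<j}(X_l+Y_l)\ \ge\ -\frac{3p}\alpha\,a_j\sum_{k=1}^n\omega^{-k}\ \ge\ -\frac{3p}\alpha\,J\omega^{-n}a_j\ \ge\ -Ja_j .$$

*The remaining terms.* For $l\in I$ with $l\ge j$, put $Z_l=X_l+Y_{l+1}$ if $l+1\in I$, and $Z_l=X_l$ otherwise. We have $x_l\le1$, and we claim that

$$Z_l\ge-a_l\big(x_l^++\kappa|\chi|\big). \tag{12}$$

By (W1), $X_l\ge-a_l(x_l^++|\chi|)$, which settles the case $l+1\notin I$. Otherwise $x_{l+1}=x_l/2$, and there are two cases.

If $0\le x_l\le1$, the bracket in $Y_{l+1}$ is at least $-|\chi|$. Then (W1) gives $Y_{l+1}\ge-a_l\kappa|\chi|/16$, and (12) follows.

If $x_l<0$, action $+$ is uniquely greedy at both $h_l$ and $v_l$, so $w(h_l)=w(v_l)\le m_l$. Then

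$$Z_l=w(v_l)\,2^{-k(l)}\Big[\Big(1+\frac\gamma8\Big)\chi-\Big(1-\frac{7\gamma^2}{64}\Big)x_l\Big]\ge-2a_l|\chi|,$$

which again gives (12).

By (10), (12) and Lemma 3,

$$\sum_{l\in I,\ l\ge j}Z_l\ \ge\ -a_j\big(J+2^n\kappa|\chi|\big)\ \ge\ -(J+1)a_j .$$

The three parts sum to at least $(2J-1)a_j>0$. This contradicts (9). ∎

### C.3 Omitted Proofs for Theorem 2

Property 1, Assumption 1 and the coverage bound were verified in Appendix C.1.

By Lemma 4, every fixed point chooses action $-$ at $v_N$, and this action has gap $1$. By (8),

$$\mathrm{Loss}(\sigma)\ \ge\ \rho(v_N)\ \ge\ \frac12\cdot\frac{m_N}{2\alpha}\ =\ \frac{\zeta^2}8\ =:\ L_0 .$$

This number does not depend on $d$, and Property 2 follows.

We have $\eta>0$, since otherwise $Q^*$ would give a fixed point with zero loss. By (6) and $\eta\le b_0$,

$$\frac{L_0}\eta\ \ge\ \frac{\zeta\,2^{(d-3)n/2}}{8\sqrt2}\ \ge\ \frac{1-\gamma}{1200\,\kappa}\,2^{(d-5)n/2}.$$

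Finally, $d-5\ge d/6$ and $n\ge(J/8)\log(1/\epsilon)$. Hence

$$2^{(d-5)n/2}\ \ge\ (1/\epsilon)^{Jd(\log2)/96}\ \ge\ (1/\epsilon)^{c_0\gamma^2\kappa d},$$

which proves Property 3. ∎
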